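# How Much Faster Are Many Walks? The Optimal Time of Multi-Stream Random Walk Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Running several random walks in parallel is a natural way to accelerate decentralized learning, but the achievable gain has been unknown. We determine the optimal time for finding a stationary point of a smooth non-convex objective with $R$ independent walks on $V$ nodes. Our upper and lower bounds match up to polylogarithmic factors in $V$, for every $R\le V$, and account for both gradient noise and data heterogeneity. They cover expanders, bounded-degree vertex-transitive graphs, and graphs that are both vertex- and edge-transitive. The lower bound holds for all randomized algorithms. With node memory and unrestricted heterogeneity, the optimal speed-up lies between $R^{1/4}$ and $R$, and both extremes occur. With exact gradients, it is $R$ on a cycle and $\sqrt R$ on a two-dimensional torus. On a complete graph it is linear only up to $R=V^{1/3}$. We also show that $V$ walks are as fast as any gossip algorithm and that one walk is at least as message-efficient. Merging walks at a single node can remove the speed-up entirely.

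## 1 Introduction

Decentralized learning mostly uses one of two communication patterns. In gossip, all nodes compute and exchange models with their neighbors. In random walk learning, a model hops from node to node and is updated where it lands. A walk sends few messages but leaves most of the network idle.

Gholami and Seferoglu [1] interpolate between the two with Multi-Walk, which runs $R$ walks and merges them at a dedicated Node 0. They report a speed-up linear in $R$ and compare their bound with one for asynchronous gossip. They also note that the tightness of these bounds cannot be judged without lower bounds.

This paper addresses the question behind that comparison: *given $R$ random walks on a graph, how fast can any algorithm learn?* The contributions are the following.

**Optimal time for every number of walks.** We give an explicit quantity $\Phi_R$, computed from the sizes of balls in the graph. The optimal time is $\Phi_R\,FL/\varepsilon^2$ up to polylogarithmic factors, where $F$ is the initial gap, $L$ the smoothness and $\varepsilon$ the accuracy.

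**Design of Nested Multi-Walk.** One walk carries the model and makes frequent, coarse corrections to its gradient estimate. It recruits the other walks when a correction needs enough work to justify the delay. A weighting scheme turns correlated trajectories into accurate network averages.

**Limits of the speed-up.** We show how the speed-up depends on topology, heterogeneity and the exchange rule. For example, with exact gradients and stateless nodes, $\sqrt V$ walks on a four-dimensional torus are no faster than one.

**Comparison with gossip.** Among optimal algorithms, one walk never needs more messages than gossip, up to polylogarithmic factors. With exact gradients it saves a factor $\sqrt V$ on the complete graph, even under extreme heterogeneity. Our lower bound also shows that the Multi-Walk rate stated in [1] cannot hold on cycles.

## 2 Related Work

For one walk, Even [2] gives a variance-reduced method whose cost is proportional to the hitting time, which is of order at least $V$. Hendrikx [3] analyzes multiple tokens for convex problems. The closest lower bound is due to Yeh and Chen [4]. For tokens that meet on a complete graph, they obtain a bound of order $(V/R)\sqrt{FL}/\varepsilon$. It concerns linear-span methods, assumes only that the average loss is smooth, and has no matching upper bound. We work with smooth local losses, as in [1]. Lower bounds for gossip and for freely scheduled communication appear in [5–7].

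Our hard function combines the chain and random rotation of Carmon et al. [8], the progress-dependent gate of Arjevani et al. [9], and the idea of Peng, Tang and Jia [10] of spreading each hidden direction over many components. Tracking which queries can depend on which follows [11]. Our outer loop is nested variance reduction [12] with normalized steps [13].

The two exchange rules below appear in rumor spreading as meet-exchange and visit-exchange [14]. On grids, the broadcast time under meetings was found in [15, 16]. Our quantity $\beta_R$ agrees with it, and Lemma C.4 adapts their island and branching arguments. Spreading estimates are only an ingredient here, since the optimal time per optimization step can be polynomially smaller than the broadcast time. We also use the entropy method [17], averaging over automorphisms [18], and ball growing [19].

## 3 Setup and Algorithm Design

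Let $G$ be a connected graph with $V$ nodes and diameter $D$, and let $\pi$ be the uniform distribution on its nodes. The objective is
$$f(x)=\frac1V\sum_v f_v(x),\qquad f_v(x)=\mathbb E_\xi F_v(x,\xi),\qquad f(0)-\inf f\le F .$$

There are $R\le V$ walks. They start at independent uniform nodes and move independently according to a matrix $P$, one step per *round*. In each round, a walk at node $v$ may make two queries. A query at $x$ returns the value and gradient of $F_v(\cdot,\xi)$ at $x$ for a fresh sample $\xi$. Information is exchanged under one of two rules.

- **Stateless nodes ($q=1$).** Walks at the same node in the same round may share everything they know.
- **Node memory ($q=2$).** In addition, walks may read and write a memory at each node they visit.

There is no other communication. An algorithm knows $P$, the problem parameters and the round number. It may be randomized and is not restricted to linear spans. Its output is produced by one of the walks.

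For real $K\ge1$, define
$$r_K=\min\{r\in\{1,2,\dots\}:\text{ every ball of radius } r \text{ contains at least } V/K \text{ nodes}\}.$$
Thus $r_1=D$ and $r_V=1$.

### 3.1 Nested Multi-Walk Algorithm

Walk 1 runs Algorithm 1. It calls a routine $\mathrm{Average}(z,K)$ that estimates $\bar z=V^{-1}\sum_v z_v$ about as well as $K$ independent uniform nodes would. The routine may fail. The parameters $T,J,\eta$ and the batch size $m$ are set in Appendix B.

> **Algorithm 1: Nested Multi-Walk**
>
> Set $x_0=0$ and $K_j=\min\{V,4^j\}$. For $n=0,\dots,T-1$:
>
> 1. Let $j\le J$ be the largest integer such that $2^j$ divides $n$.
> 2. If $j=J$, set $g_n=\mathrm{Average}\big((\nabla f_v(x_n))_v,K_J\big)$.
> 3. If $j<J$, set $g_n=g_{n-2^j}+\mathrm{Average}\big((\nabla f_v(x_n)-\nabla f_v(x_{n-2^j}))_v,K_j\big)$.
> 4. If $g_n\ne0$ and every call contributing to it succeeded, set $x_{n+1}=x_n-\eta g_n/\|g_n\|$. Otherwise set $x_{n+1}=x_n$.
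>
> Return $x_n$ for a uniformly random $n<T$.

### 3.2 Averaging along the Walks

Suppose $K<V$. Choose a maximal set of nodes at pairwise distance greater than $2r_K$, and assign each node to a nearest one. Each resulting *cell* $c$ has $\pi(c)\ge1/K$ and diameter at most $4r_K$.

Let $\theta$ be a local mixing time, of order $r_K^2$ up to the factors specified in Appendix B. Put
$$i_*=\lceil\log_2V\rceil,\qquad M=\max\{K,m/\theta\},\qquad n_c=\lceil M\pi(c)\rceil .$$
A *slot* is a stretch of $\lambda=(i_*+1)\theta$ rounds of one walk. The measure $\omega_i$ below is the part of $\pi$ not yet represented by samples.

> **Algorithm 2: Average$(z,K)$**
>
> Set $\omega_0=\pi$. For stages $i=1,\dots,i_*$:
>
> 1. The participating walks run a fixed number of slots. For each cell $c$, select the first $n_c$ slots that begin in $c$, ordered by time and then by walk. Fail if there are too few.
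> 2. Let $\nu_c=\sum_{v\in c}\omega_{i-1}(v)P^\theta(v,\cdot)/\omega_{i-1}(c)$. A selected slot with positions $Y_0\in c,Y_1,\dots$ has weight
> $$w=\frac{\omega_{i-1}(c)}{n_c}\min\Big\{1,\frac{\nu_c(Y_\theta)}{P^\theta(Y_0,Y_\theta)}\Big\}.$$
> Its value is the mean of the noisy evaluations of $z$ at $Y_{(i_*-i+1)\theta+t}$ for $0\le t<\theta$.
> 3. Set $\omega_i=\omega_{i-1}P^\theta-\mu_i$, where
> $$\mu_i=\sum_{\text{selected slots}}\frac{\omega_{i-1}(c)}{n_c}\min\{\nu_c,P^\theta(Y_0,\cdot)\}.$$
>
> Return the weighted mean of the values of all selected slots.

Slots with $\omega_{i-1}(c)=0$ have weight zero. If all weights vanish, the routine returns the first value. For $K=V$, the cells are single nodes, $\lambda=1$, $M=\max\{V,m\}$, and there is one stage with equal weights.

In *solo mode*, walk 1 does all the work. In *team mode*, it floods the request, all walks run the routine with $\max\{K,R\}$ in place of $K$, and their reports are flooded back. The call also fails if a flood is incomplete. The weights can be computed afterwards, so no communication is needed between stages.

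Flooding the reports requires long messages. This is avoidable if the trajectories are generated from shared randomness. The weights and a tree of return routes can then be computed in advance and partial sums added en route. The iterates are unchanged, and each message holds $O(\log V)$ vectors.

## 4 Convergence Analysis

The first three assumptions are those of [1].

1. **Smooth local loss.** Each $\nabla f_v$ is $L$-Lipschitz.
2. **Bounded local variance.** $\mathbb E\|\nabla F_v(x,\xi)-\nabla f_v(x)\|^2\le\sigma^2$ for all $v,x$.
3. **Bounded diversity.** $\|\nabla f_v(x)-\nabla f(x)\|\le\zeta$ for all $v,x$. We allow $\zeta=\infty$.
4. **Transition matrix.** $P$ is symmetric and stochastic, $P_{vv}\ge1/2$, and its positive off-diagonal entries are exactly the edges of $G$. For some $\kappa\ge2$, one of the following holds.
   - (a) The permutations that preserve $P$ act transitively on the nodes, and a step uses each orbit of edges with probability at least $1/\kappa$.
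   - (b) The spectral gap of $P$ is at least $1/\kappa$.

The lazy simple walk on any vertex-transitive graph satisfies (a) with $\kappa$ equal to twice the degree. If the graph is also edge-transitive, then $\kappa=2$ suffices. This covers cycles, tori, hypercubes and complete graphs. Condition (b) covers expanders, including dense Erdős–Rényi graphs with lazy Metropolis–Hastings weights.

The letters $C,c$ denote positive universal constants. We write $a\lesssim b$ if $a\le(\kappa\log V)^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. Put $K_*=\min\{V,\zeta^2/\varepsilon^2\}$. Throughout, for a large constant $C_0$,
$$K_*\ge C_0,\qquad FL/\varepsilon^2\ge C_0\sqrt{K_*}. \tag{1}$$
For $V\ge C_0$ and $\zeta>0$, this holds for all sufficiently small $\varepsilon$.

### 4.1 Convergence rate w.r.t. wall-clock time

Define
$$\tau_R=\sup_{R\le K\le V}r_K^2\Big(\frac KR\Big)^{1/q},\qquad \beta_R=\tau_R+D\sqrt{\tau_R},\qquad \gamma_R(n)=\min\Big\{n,\ \beta_R+\frac nR\Big\},$$
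and
$$\Phi_R=\gamma_R\Big(\frac{\sigma^2}{\varepsilon^2}\Big)+\sup_{1\le K\le K_*}\frac{\gamma_R(Kr_K^2)}{\sqrt K}. \tag{2}$$

**Theorem 4.1 (Nested Multi-Walk).** *Under Assumptions 1–4 and (1), for either exchange rule, Algorithm 1 runs for $\lesssim\Phi_R\,FL/\varepsilon^2$ rounds and returns $\hat x$ with $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge1/2$.*

*Proof.* See Appendix B.

Call a number of rounds $Z$ *hard* if every algorithm has an instance, in some finite dimension and satisfying Assumptions 1–3, with the following property. With probability at least $2/3$, every point queried or output within $Z$ rounds has $\|\nabla f\|>\varepsilon$.

**Theorem 4.2 (Lower bound).** *Under Assumption 4 and (1), for either exchange rule, some $Z\gtrsim\Phi_R\,FL/\varepsilon^2$ is hard. This holds even if messages are unbounded and all trajectories are known in advance.*

*Proof.* See Appendix C.

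Hence the optimal time is $\approx\Phi_R\,FL/\varepsilon^2$.

**Meaning of the terms.** A walk needs about $\tau_R$ rounds to contact another walk, and it moves about $\sqrt{\tau_R}$ in that time. News therefore reaches all walks in about $\beta_R$ rounds. A task requiring $n$ steps takes $\gamma_R(n)$ rounds, since it is either done alone or shared after a broadcast. Sampling $K$ cells takes about $Kr_K^2$ steps and is needed once every $\sqrt K$ iterations.

**Table 1.** $\Phi_R$ up to $\approx$, for $\sigma=0$ and $K_*=V$ (Appendix E).

| Topology | Stateless nodes | Node memory |
|---|---|---|
| Cycle | $V^2/R$ | $V^2/R$ |
| 2D torus | $V/\sqrt R$ | $V/\sqrt R$ |
| 3D torus | $\min\{V^{2/3},V^{5/6}/\sqrt R\}$ | $V^{2/3}/R^{1/3}$ |
| 4D torus | $\min\{V^{1/2},V^{3/4}/\sqrt R\}$ | $V^{1/2}/R^{1/4}$ |
| Complete graph, expanders | $\sqrt{V/R}$ | $\sqrt V/R+(V/R)^{1/4}$ |

**Data heterogeneity.** The first four rows hold for every $\zeta$ allowed by (1). On those graphs, heterogeneity of order $\varepsilon$ already costs as much as unrestricted heterogeneity. In the last row, general $\zeta$ gives
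$$\sqrt{K_*}/R+\min\{K_*,(V/R)^{1/q}\}^{1/2}.$$

**Gradient noise.** We always have $\Phi_R\le2\beta_R+\Phi_1/R$. The speed-up is therefore linear once $\sigma^2/\varepsilon^2\ge R\beta_R$. For arbitrary noise, the following law holds.

**Corollary 4.3.** *With node memory and $K_*=V$,*
$$R^{1/4}/5\le\Phi_1/\Phi_R\le R.$$
*The two exponents are attained by the four-dimensional torus and the cycle, respectively.*

### 4.2 Convergence rate w.r.t. transmitted messages

As in [1], we charge one message per step of a walk. By a *gossip algorithm* we mean any algorithm in which, in every round, each node may make two queries and then exchange messages with all its neighbors. We charge such a round only $V$ messages. An iteration of Asynchronous Gossip in [1] fits into one round and is charged at least $V$ messages there.

**Corollary 4.4.** *Under Assumption 4 and (1), for either exchange rule:*

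1. *Gossip algorithms need $\gtrsim\Phi_V\,FL/\varepsilon^2$ rounds, and $\Phi_V\approx D+\sigma^2/(V\varepsilon^2)$. Thus $V$ walks are as fast as any gossip algorithm.*
2. *Gossip algorithms, and algorithms using any $R\le V$ walks, need $\gtrsim\Phi_1FL/\varepsilon^2$ messages. One walk attains this bound.*

Both corollaries are proved in Appendix D.

**Table 2.** Messages in units of $FL/\varepsilon^2$, up to $\approx$, for $\sigma=0$.

| Topology | One walk (optimal) | Gossip (lower bound) |
|---|---|---|
| Cycle | $V^2$ | $V^2$ |
| 2D torus | $V$ | $V^{3/2}$ |
| Complete graph, expanders | $\min\{\sqrt V,\zeta/\varepsilon\}$ | $V$ |

In [1], gossip is favored on small-diameter graphs with very heterogeneous data. Table 2 shows that this is a property of the two algorithms compared there, and that it reverses for the best walk algorithm.

## 5 The Cost of Merging at Node 0

In Multi-Walk, different walks exchange information only through the memory of Node 0.

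**Theorem 5.1 (One merging node).** *Assume Assumption 4 and (1). If walks exchange information only at one fixed node, then for every $R\le V$ some $Z\gtrsim D^2FL/\varepsilon^2$ is hard.*

*Proof.* See Appendix D.

**Impact on the speed-up.** For $\sigma=0$, one walk already achieves $\Phi_1\approx D^2$ on tori of dimension at most four. No algorithm with this architecture gains more than polylogarithmic factors from further walks on these graphs.

**Consequence for the rate in [1].** Take the lazy cycle with $R=1$, $\sigma=0$, $\zeta=\sqrt{C_0}\,\varepsilon$ and $FL/\varepsilon^2=V^2$. The starting node is immaterial by symmetry, and the return time has second moment $O(V^3)$. Theorem 4.1 of [1] then asserts an average squared gradient norm of at most $\varepsilon^2/2$ after $O(V^{3/2}FL/\varepsilon^2)$ iterations. Our Theorem 4.2 requires $\gtrsim V^2FL/\varepsilon^2$, so that assertion fails for large $V$. The descent lemma of [1] averages over the current node with the iterate held fixed, although the two are dependent.

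## 6 Conclusions

We determined the optimal time of non-convex learning with $R$ random walks, from a single walk to the point where walks match gossip. The speed-up is limited by how quickly walks can reach one another, which depends on the growth of balls and on node memory.

The bounds lose powers of $\kappa\log V$, so they do not settle irregular graphs with bottlenecks. We use synchronous rounds, whereas [1] uses Poisson clocks. The algorithm needs to know $P$, and the hard instances have high dimension. We have not tested the algorithm empirically.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\ell$ | $\log(\kappa V)$ |
| $\tau,\beta,\gamma$ | $\tau_R,\beta_R,\gamma_R$ |
| $X^a_t$ | position of walk $a$ in round $t$ |
| $\langle u,w\rangle_\pi$, $\pi(u)$ | $V^{-1}\sum_vu(v)w(v)$, and $\langle u,1\rangle_\pi$ |
| $p_t$ | $\max_{x,y}P^t(x,y)$, nonincreasing in $t$ |
| $\Delta_t(x,y)$ | total variation distance between $P^t(x,\cdot)$ and $P^t(y,\cdot)$, nonincreasing in $t$ |
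| $\theta(r)$ | $\lceil12\kappa r^2\log V\rceil$ |
| $\theta_K$ | $\lceil3\log V\rceil\,\theta(r_K)$, so $\theta_K\approx r_K^2$ |
| $W_K$ | $\sup_{1\le k\le K}kr_k^2$ |
| w.h.p. | failure probability at most $(\kappa V)^{-C}$, for any prescribed $C$ after adjusting other constants |

The function $\gamma$ is nondecreasing and concave with $\gamma(0)=0$. Hence it is subadditive, and $\gamma(an)\le a\gamma(n)$ for $a\ge1$.

## B Proof of Theorem 4.1

We first collect properties of one walk. We then bound the flooding time, analyze Algorithm 2, and finish with a descent argument.

**Lemma B.1 (Geometry and mixing).** *Let $1\le K\le V$, and let $r\ge1$ be an integer.*

1. *If $K\le K'$, then $r_K\le6(K'/K)r_{K'}$.*
2. *If $\operatorname{dist}(x,y)\le r$ and $t\ge\theta(r)$, then $\Delta_t(x,y)\le1/2$.*
3. *If $t\ge\theta_K$, then $p_t\le9K/V$.*
4. *If $t\ge\theta(r)$, then $\langle1_A,P^t1_{A^c}\rangle_\pi\ge\pi(A)\pi(A^c)/(4\lceil D/r\rceil)$ for every set $A$.*
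5. *There is an integer $\underline r_K\ge0$ with $r_K\lesssim\underline r_K+1$ such that every ball of radius $\underline r_K$ has at most $V/K$ nodes.*

*Proof.* (1) We may assume $r_K>1$. Some ball of radius $r_K-1$ has fewer than $V/K$ nodes, so a geodesic of that length starts at its center. Along this geodesic, the ball contains $n=\lfloor(r_K-1)/(2r_{K'}+1)\rfloor$ disjoint balls of radius $r_{K'}$. Thus $n<K'/K$, and $r_K\le(n+1)(2r_{K'}+1)\le6(K'/K)r_{K'}$.

Under Assumption 4(b), $|P^t(x,y)-1/V|\le V^{-12}$ for $t\ge\theta(1)$. This gives parts 2 and 4. It also gives $D\le\theta(1)$, so part 5 holds with $\underline r_K=0$. For these three parts we now assume 4(a).

(2) The entropy $H_t$ of $P^t(x,\cdot)$ does not depend on $x$, so
$$H_{t+1}-H_t=\sum_yP(x,y)\,\mathrm{KL}\big(P^t(y,\cdot)\,\|\,P^{t+1}(x,\cdot)\big).$$
For some $t<\theta(r)$ this is at most $\delta=\log V/\theta(r)$. Pinsker's inequality, $P(x,x)\ge1/2$ and the triangle inequality give $\sum_yP(x,y)\Delta_t(x,y)^2\le3\delta$. Since $\Delta_t$ is constant on edge orbits, every edge has $\Delta_t^2\le3\kappa\delta\le1/(4r^2)$. Sum along a path.

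(3) Put $a=8K/V$ and $t=\theta(r_K)$, and suppose $|A|\le1/a$. Since $\sum_yP^t(y,A)=|A|$, every ball of radius $r_K$ contains a node $y$ with $P^t(y,A)\le1/8$. By part 2, $P^t(x,A)\le5/8$ for all $x$.

For a distribution $\mu$, let $e(\mu)=\sum_y(\mu(y)-a)_+$ and $A=\{\mu P^t>a\}$. Because $\min\{\mu,a\}P^t\le a$,
$$e(\mu P^t)\le\big((\mu-a)_+P^t\big)(A)\le\tfrac58e(\mu).$$
After $\lceil3\log V\rceil$ repetitions, $e\le1/V$.

(4) If $\operatorname{dist}(x,y)\le r$, part 2 gives $P^t(x,A^c)+P^t(y,A)\ge1/2$. Hence
$$1_A(x)1_{A^c}(y)\le2\cdot1_A(x)P^t(x,A^c)+2\cdot1_{A^c}(y)P^t(y,A).$$
For a uniform automorphism $g$, this yields $\Pr(gx\in A,\ gy\notin A)\le4\langle1_A,P^t1_{A^c}\rangle_\pi$. Join an arbitrary pair of nodes by $\lceil D/r\rceil$ such hops, and average over all pairs.

(5) All balls of a given radius have the same size, so $\underline r_K=r_K-1$ works. ∎

We record two consequences. By part 1 and $r_R^2\le\tau$,
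$$Kr_K^2/R\le6r_Kr_R\le6D\sqrt\tau\qquad(K\le R). \tag{3}$$
Next, for $t\ge\theta_K$, and for all $t\ge0$ if $K=V$,
$$Vp_t\le9+18\sum_{k\in\{1,2,4,\dots\},\,k\le K}k\,\mathbf 1\{t<\theta_k\}. \tag{4}$$
To see this, apply part 3 to the least power of two $k\le K$ with $t\ge\theta_k$. If there is none, use $Vp_t\le9K$.

The next lemma is a standard estimate of Khas'minskii type.

**Lemma B.2.** *Let $Y=\sum_{t<n}w_t(X_t)$, where $X$ is a Markov chain and $w_t\ge0$. Suppose $\mathbb E[\sum_{s\le t<n}w_t(X_t)\mid X_s=x]\le\mu$ for all $s,x$. Then $\mathbb EY^2\le2\mu\,\mathbb EY$, and $\Pr(Y>2k\mu)\le2^{-k}$ for integers $k\ge0$.*

*Proof.* For the first claim, use $Y^2\le2\sum_sw_s(X_s)\sum_{t\ge s}w_t(X_t)$. For the second, stop when the partial sum first exceeds $2(k-1)\mu$. Apply Markov's inequality to the remainder, including the current term, and use induction. ∎

**Lemma B.3 (Flooding).** *Let $R_0=\lceil C_1\ell^2\rceil$ for a large constant $C_1$, and let $R\ge R_0$. In any fixed window of a suitable length $\lesssim\beta$, w.h.p. information from every walk can reach every other walk.*

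*Proof.* Put $k_0=R/R_0$. By Lemma B.1(1) and the definition of $\tau$, we have $\theta_k(k/k_0)^{1/q}\lesssim\tau$ for $k_0\le k\le V$. We can therefore choose $r\approx\sqrt\tau$ such that $\theta=\theta(r)$ satisfies $k\theta_k^q\le k_0\theta^q/\ell$ throughout this range. Lemma B.1(3) and (4) give
$$Vp_\theta\le9k_0,\qquad V\!\!\sum_{0\le t_1,\dots,t_q<\theta}\!\!p_{t_1+\dots+t_q}\le9\theta^q+18\sum_kk\min\{\theta,\theta_k\}^q\le Ck_0\theta^q, \tag{5}$$
where $k$ runs over powers of two up to $V$.

*Contacts.* Divide time into periods of $3\theta$ rounds. Within a period, let $N_{ab}$ count the pairs $(i,j)$ with $X^a_i=X^b_j$, where

- $i=j\in[2\theta,3\theta)$ if $q=1$;
- $i\in[\theta,2\theta)$ and $j\in[2\theta,3\theta)$ if $q=2$.

There are $\theta^q$ admissible pairs. If $N_{ab}>0$, then $a$ can inform $b$.

From any starting positions, w.h.p.
$$N_{ab}\le C\ell^2k_0\theta^q/V\le N_*:=8R\theta^q/V.$$
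For $q=1$, this follows from (5) and Lemma B.2 applied to the pair of walks. For $q=2$, apply that lemma first to $\sum_j\sum_{t<\theta}P^t(x,X^b_j)$ for each $x$, and then to walk $a$ given walk $b$. Also $N_*\ge1$, because the sum in (5) contains $p_0=1$.

For a set $I$ of walks, let $h_I(y)=(V/R)\sum_{a\in I}P^\theta(X^a_0,y)$. Let $h$ be this function for the set of all walks. Call the period *balanced* if $1/2\le h\le2$ everywhere. By stationarity, (5) and the Chernoff bound, each period is balanced w.h.p.

*Growth in one period.* Condition on the history up to a balanced start, and let $I$ be the set of informed walks. Put $u=h_I/h$ and $\phi=1/(4\lceil D/r\rceil)$. Apply Lemma B.1(4) to a random set that contains each $y$ independently with probability $u(y)$. For $t\ge\theta$ this gives
$$\langle u,P^t(1-u)\rangle_\pi\ge\tfrac12\phi\,\pi(u)\pi(1-u).$$
Balance then gives $\langle h_I,P^th_{I^c}\rangle_\pi\ge\phi|I||I^c|/(32R^2)$. Therefore
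$$\sum_{a\in I,\,b\notin I}\frac{\mathbb EN_{ab}}{N_*}=\frac{R^2}{VN_*}\sum_{(i,j)}\langle h_I,P^{i+j-2\theta}h_{I^c}\rangle_\pi\ge\frac{\phi|I||I^c|}{256R}.$$

Given the trajectories, mark each pair in $I\times I^c$ independently with probability $\min\{1,N_{ab}/N_*\}$. The truncation lowers the expected number of marks by at most $R^2\theta^q\max_{a,b}\Pr(N_{ab}>N_*)$, which is negligible.

By balance, $\sum_aP^t(X_0^a,y)\le2R/V$ for $t\ge\theta$. So, given the trajectories of a marked pair, the expected number of other marked pairs sharing a walk with it is at most $4R\theta^q/(VN_*)=1/2$. Let $Q$ count the marked pairs that share no walk with another marked pair. Then $Q\le|I|$ and $\mathbb EQ\ge c\phi|I||I^c|/R$.

At least $Q$ new walks become informed. The ratio $|I^c|/|I|$ thus falls by at least $QR/(2|I|^2)$, so its expectation contracts by a factor $1-c\phi$. Stop at the first unbalanced period. The ratio starts below $R$ and is either zero or at least $1/R$. Hence all walks are informed w.h.p. after $C\ell/\phi$ periods, which is $\lesssim\theta(1+D/r)\lesssim\beta$ rounds. A union bound over the source finishes the proof. ∎

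**Lemma B.4 (Averaging).** *For $1\le K\le V$ and $m\ge1$, $\mathrm{Average}(z,K)$ can be run in a deterministic number $\lesssim\gamma(W_K+m)$ of rounds. If started at a fixed time, it fails with probability at most $V^{-2}$. Suppose $z$ is determined by the past and its evaluations have variance at most $2\sigma^2$. Then the output $\hat z$ satisfies*
$$\mathbb E\big[\|\hat z-\bar z\|\mathbf 1_{\rm success}\mid{\rm past}\big]\le\frac{12\max_v\|z_v-\bar z\|}{\sqrt K}\mathbf 1\{K<V\}+\frac{9\sigma}{\sqrt m}.$$

*Proof. Error.* For $K=V$, all nodes receive equal weight and at least $m$ evaluations are averaged, so the bound holds. Let $K<V$ and set $\theta=\max\{\theta_K,\theta(4r_K)\}$.

We have $0\le\mu_i\le\omega_{i-1}P^\theta$. Hence $0\le\omega_i\le\pi$ and $w\le\omega_{i-1}(c)/n_c\le1/M$. By Lemma B.1(2) and convexity, $\min\{\nu_c,P^\theta(Y_0,\cdot)\}$ has mass at least $1/2$. So each successful stage at least halves the mass of $\omega$. Telescoping gives
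$$\sum_i\mu_iP^{(i_*-i)\theta}=\pi-\omega_{i_*}, \tag{6}$$
where $\omega_{i_*}$ has mass at most $1/V$.

For a vector-valued function $y$ on the nodes with $\|y_v\|\le1$, let $U(y)$ be the sum of weight times noiseless value over all selected slots. Reveal the slots in order, stopping after a failed stage. Whether a slot is selected, and the measure $\omega_{i-1}$, are known when the slot begins. The conditional means of the terms of stage $i$ sum to $\mu_iP^{(i_*-i)\theta}\bar Py$, where $\bar P=\theta^{-1}\sum_{t<\theta}P^t$. By (6), on success,
$$U(y)=\bar y-\omega_{i_*}\bar Py+\mathcal M,\qquad \mathbb E\|\mathcal M\|^2\le\mathbb E\sum_{\rm selected}\Big(\frac{\omega_{i-1}(c)}{n_c}\Big)^2\le\frac2M,$$
where $\mathcal M$ is a martingale sum. Consequently,
$$\mathbb E[\|U(y)-\bar y\|\mathbf 1_{\rm success}]\le3/\sqrt K,\qquad \Pr({\rm success},\,U(1)<1/2)\le32/M.$$

Let $\alpha=\max_v\|z_v-\bar z\|$ and consider two cases.

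- If $U(1)\ge1/2$, the noiseless error is at most $2\|U(z-\bar z)\|$. Given the trajectories, the noise variance is at most $4\sigma^2/(\theta M)$.
- Otherwise these quantities are at most $\alpha$ and $2\sigma^2/\theta$.

The expected noiseless error is at most $6\alpha/\sqrt K+\alpha\min\{1,32/M\}\le12\alpha/\sqrt K$. The noise has second moment at most $68\sigma^2/(\theta M)\le68\sigma^2/m$. This proves the error bound.

*Duration.* Suppose $R'\ge R_0$ independent stationary walks each run $S$ slots in a stage. Let $Y_a$ count the slots of walk $a$ that begin in a given cell $c$, so that $\mathbb EY_a=S\pi(c)$. By (4), Lemma B.2 applies with
$$\mu=\pi(c)(K+9S+W'/\lambda),\qquad W'=18\sum_{k\in\{1,2,4,\dots\},\,k\le K}k\theta_k\lesssim W_K.$$
Independent nonnegative variables satisfy $\Pr(\sum Y_a\le\sum\mathbb EY_a-t)\le\exp(-t^2/(2\sum\mathbb EY_a^2))$ [20]. Thus
$$\Pr\Big(\sum_aY_a\le\tfrac12R'S\pi(c)\Big)\le\exp\Big(-\frac{R'S}{16(K+9S+W'/\lambda)}\Big).$$
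Take $S=\lceil(4M+R_0(K+W'/\lambda))/R'\rceil$. The right side is then at most $e^{-R_0/160}$, and $R'S\pi(c)/2\ge2M\pi(c)\ge n_c$. So all stages succeed w.h.p., within
$$i_*S\lambda\lesssim r_K^2+(W_K+m)/R'$$
rounds.

In team mode, $R'=R$ and $K$ is replaced by $\max\{K,R\}$. Lemma B.3, (3) and $r_R^2\le\tau$ bound the duration by $\lesssim\beta+(W_K+m)/R$.

In solo mode, each stage consists of $R_0$ runs of $S$ slots. Each run is preceded by a pause of $C\ell\,\theta(D)$ rounds. By Lemma B.1(2) and submultiplicativity of $\max_{x,y}\Delta_t(x,y)$, these runs can be coupled w.h.p. with independent stationary walks. Since $D^2\le W_K$, the duration is $\lesssim W_K+m$.

Use the faster mode. If $R<R_0$, solo mode suffices, because $n\le R\gamma(n)$. ∎

**Completing the proof.** Let $\delta=\varepsilon/32$, and let $J$ be the least integer with $2^J\ge\min\{\sqrt V,12\zeta/\delta\}$. Set
$$\eta=\frac{\delta}{24L(J+1)},\qquad m=1+\Big(\frac{9\sigma(J+1)}\delta\Big)^2,\qquad T=\Big\lceil\frac F{\eta\delta}\Big\rceil .$$
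The estimate $g_n$ uses at most one call from each level. Let $E_n$ be the event that these calls succeed. All calls start at deterministic times, so $\Pr(E_n^c)\le(J+1)V^{-2}$.

At level $j<J$ we have $\|z_v-\bar z\|\le2L\eta2^j$, and at level $J$ we have $\|z_v-\bar z\|\le\zeta$. Lemma B.4 gives
$$\mathbb E[\mathbf 1_{E_n}\|g_n-\nabla f(x_n)\|]\le24JL\eta+\delta+9\sigma(J+1)/\sqrt m\le3\delta .$$
Smoothness gives
$$f(x_{n+1})\le f(x_n)-\eta\mathbf 1_{E_n}\big(\|\nabla f(x_n)\|-2\|g_n-\nabla f(x_n)\|-L\eta/2\big).$$
Summing, we obtain $T^{-1}\sum_n\mathbb E[\mathbf 1_{E_n}\|\nabla f(x_n)\|]\le8\delta=\varepsilon/4$. Therefore
$$\Pr(\|\nabla f(\hat x)\|>\varepsilon)\le1/4+(J+1)V^{-2}\le1/2.$$

By (1), $2^J\le CT$, so level $j$ is called at most $CT/2^j$ times. We also have $K_j\le CK_*$ and
$$\gamma(W_K)/\sqrt K\le\sup_{1\le k\le K}\gamma(kr_k^2)/\sqrt k.$$
Extending the supremum in (2) to $CK_*$ changes it by at most a constant factor. The total duration is thus
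$$\lesssim T\sum_j2^{-j}\big(\gamma(W_{K_j})+\gamma(m)\big)\lesssim T\Phi_R\lesssim\Phi_R\,FL/\varepsilon^2.\qquad∎$$

## C Proof of Theorem 4.2

We build a chain whose links open only after many pieces have been collected. We then bound how many pieces can reach one walk in a given time.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Write $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^{d'}$. Given unit vectors $u_j$, put
$$y_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad s_j=\langle u_j,y_j\rangle,\qquad s_0=1.$$
For $z=(z_1,\dots,z_N)$, define
$$f(x)=\frac{\|x\|^2}{20}-\sum_{j=1}^N\psi(s_{j-1})(1+s_j),\qquad f^z(x)=f(x)-\sum_{j=1}^Na_j(x)\langle z_j-u_j,y_j\rangle,$$
where
$$a_j(x)=\psi(s_{j-1})\Big[1-\psi\Big(\sum_{i\ge j}\psi(2s_i)^2\Big)\Big].$$

**Lemma C.1 (Hard chain).**

1. *We have $f(0)-\inf f\le2N$, and $f$ is $C$-smooth. If $\alpha\ge1$ and $\|z_j\|\le\alpha$ for all $j$, then $f^z$ is $C\alpha$-smooth and $\|\nabla f^z-\nabla f\|\le C\alpha$.*
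2. *If $s_N\le1/2$, then $\|\nabla f(x)\|>1/15$.*
3. *If $s_i<1/8$ for all $i\ge j$, then near $x$ the function $f^z$ equals a function $f^{z,j}$ that is determined by $z_j$ and $(u_i,z_i)_{i<j}$.*

*Proof.* (1) The gap bound follows from $|s_j|\le1$. The map $x_j\mapsto y_j$ has bounded first and second derivatives. So the Hessian of $f$ is block tridiagonal with bounded blocks.

At a given point, let $j\le N$ be the largest index with $s_{j-1}>1/4$. For $i>j$, the first factor of $a_i$ vanishes together with its derivatives. For $i<j$, the second factor does, because $\psi(2s_{j-1})=1$. So only $a_j$ contributes.

Let $\Sigma=\sum_{i\ge j}\psi(2s_i)^2$. Its Hessian is block diagonal and bounded, and $\|\nabla\Sigma\|^2\le C\Sigma$. Only the region $\Sigma\le1/2$ matters, so $a_j$ has bounded gradient and Hessian. The product rule gives the claims.

(2) Let $j\ge1$ be the first index with $s_j\le1/2$. Then $\nabla_{x_j}f=x_j/10-b\nabla s_j$ for some $b\ge1$. Split $u_j$ into components orthogonal and parallel to $x_j$. With $w=(1+\|x_j\|^2)^{-1/2}$, we have $\nabla s_j=wu_j^\perp+w^3u_j^\parallel$.

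If $\|x_j\|\le1$, the gradient has norm at least $2^{-3/2}-1/10$. Otherwise $\|y_j\|>2^{-1/2}$, so the angle between $u_j$ and $x_j$ is at least $45^\circ$. The same then holds for $\nabla s_j$ and $x_j$. The gradient has norm at least $\|x_j\|/(10\sqrt2)>1/15$.

(3) The terms with index above $j$ vanish. The two terms with index $j$ add up to $-\psi(s_{j-1})(1+\langle z_j,y_j\rangle)$. In the earlier terms, the sums defining $a_i$ stop at $j-1$. ∎

For each $j$, independently draw a uniform orthonormal frame $e_{j,1},\dots,e_{j,k}$, and let $u_j=k^{-1/2}\sum_ie_{j,i}$. We use two kinds of instance, each of which gives every query a *label*.

- **Data instance.** Take disjoint groups of nodes $A_1,\dots,A_k$ with $\pi(A_i)\ge1/(8k)$. Nodes of $A_i$ have label $i$ and hold $f^z$ with $z_j=e_{j,i}/(\sqrt k\,\pi(A_i))$. Other nodes have label $0$ and $z=0$. The oracle is exact.
- **Noise instance.** Every node holds $f$. Each query draws a uniform label $i\in\{1,\dots,k\}$ and sees $f^z$ with $z_j=\sqrt k\,e_{j,i}$.

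In both cases $\|z_j\|\le8\sqrt k$ and the mean of $z_j$ is $u_j$. Hence the mean of $f^z$ is $f$.

We may assume that all permitted queries are made, in a fixed order within each round. The *past* of a query is the set of earlier queries whose answers can have reached it. A window of rounds is *safe* if, for each query in it, the part of its past inside the window has fewer than $k/256$ distinct nonzero labels.

**Lemma C.2 (Reduction).** *Consider any communication pattern that is independent of the frames and has at most $2R$ queries per round. Suppose each window of $s$ rounds is unsafe with probability at most $1/(2Rs)$.*

1. *For a data instance with $k\le cK_*$, some $Z\ge c\,sFL/(\varepsilon^2\sqrt k)$ is hard.*
2. *For a noise instance with $k\le c\sigma^2/\varepsilon^2$, some $Z\ge c\,sFL/\varepsilon^2$ is hard.*

*Proof.* Replace each function $h$ by $(15\varepsilon)^2h(L'x/(15\varepsilon))/L'$. Take $L'=L/(C\sqrt k)$ in part 1 and $L'=L/C$ in part 2, and let $N=\lfloor FL'/(450\varepsilon^2)\rfloor$. By Lemma C.1, Assumptions 1–3 and the gap bound hold, and $s_N\le1/2$ implies gradient norm above $\varepsilon$. By (1), $N\ge20$. Treat the output as a query in one extra round.

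*Levels.* Assign a level to each query recursively. Let $j$ be the largest level in its past, or $1$ if its past is empty. The query has level $j+1$ if the level-$j$ queries in its past have at least $k/256$ distinct nonzero labels. Otherwise it has level $j$. Levels depend only on the communication pattern and the labels.

Suppose the largest level before a safe window is $j$. A query of level $j+2$ in the window would need $k/256$ labels from queries of level $j+1$, all of which lie in the window. So the largest level rises by at most one. In an unsafe window it rises by at most $2Rs$. After $\lfloor N/10\rfloor$ windows, its expectation is at most $1+N/5\le N/4$. With probability at least $3/4$, all levels are at most $N$.

*No guessing.* Condition on such a pattern and labels, and on the algorithm's randomness. Consider the modified run in which a query of level $j$ is answered using $f^{z,j}$. By induction, such a query depends only on the frames of blocks below $j$ and on a fixed set of fewer than $k/256$ vectors of block $j$.

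Fix $i\ge j$. The known vectors contribute less than $1/16$ to $s_i$. Conditionally on them, the rest of $u_i$ has norm at most one and is isotropic in a subspace of dimension at least $d'-k$. Chebyshev's inequality gives $\Pr(s_i\ge1/8)\le256/(d'-k)$.

Choose $d'$ so that the union of these events over all queries and blocks has probability at most $1/12$. Outside that union, Lemma C.1(3) shows inductively that the true run equals the modified run. Every query then has $s_N<1/8$. The overall probability is at least $2/3$, and some fixed choice of frames attains it. ∎

**Lemma C.3 (Separated groups).** *For $8\le K\le V$, there are $k\in[K/8,K]$ disjoint groups, each of mass at least $1/K$, and an integer $\rho\ge0$ with $r_K\lesssim\rho+1$, such that no ball of radius $\rho$ meets two groups.*

*Proof.* Let $\rho=\lfloor\underline r_K/(2\log_2V)\rfloor$. Pick a remaining node, and let $B_i$ be the set of remaining nodes within distance $2\rho i$ of it in $G$. For some $i\le\log_2V$, we have $|B_{i+1}|\le2|B_i|$. Keep $B_i$ as a cluster, delete $B_{i+1}$, and repeat.

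The clusters cover at least half the nodes. They are more than $2\rho$ apart, and each has mass at most $1/K$. Merge them greedily into groups with mass in $[1/K,2/K)$, discarding a remainder of mass below $1/K$. ∎

**Lemma C.4 (Few contacts).** *In a fixed window of $s\le V^4$ rounds, the following hold w.h.p.*

1. *Each walk moves at most $\sqrt{C\ell t}$ in any $t$ steps. Hence its trajectory is covered by $\lesssim1+s/(\rho+1)^2$ balls of any integer radius $\rho\ge0$.*
2. *For a fixed integer $s_0\gtrsim\tau$, the part of any past inside any subwindow of at most $s_0$ rounds ending at the query involves at most $C\ell$ walks.*

*Proof.* Part 1 follows by a union bound from the Varopoulos–Carne inequality for symmetric chains, $P^t(x,y)\le2e^{-\operatorname{dist}(x,y)^2/(2t)}$ [21].

For part 2, suppose first that $R>V/100$. Then $\tau\le C$ and we take $s_0=1$. W.h.p. no node holds more than $C\ell$ walks in any round.

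Otherwise, Lemma B.1(1) gives $K\in[100R,V]$ with $\tau\le Cr_K^2(K/R)^{1/q}$. By part 1, there is a slot length $t\gtrsim r_K^2$ such that walks stay within $\underline r_K/2$ of their position at the start of each slot. Let $n=\lfloor(K/(10R))^{1/q}\rfloor$ and $s_0=nt$.

Join two walks if they have slot-start positions within distance $\underline r_K$. For $q=1$ compare only the same slot, and for $q=2$ compare any two slots. Walks that exchange information within the subwindow are joined.

Given the trajectory of one walk, another walk is joined to it with probability at most $n^q/K\le1/(10R)$. Integrating out leaves one at a time, the expected number of trees on $j$ walks is at most
$$\binom Rjj^{j-2}(10R)^{1-j}\le10R(e/10)^j .$$
So w.h.p. every component has at most $C\ell$ walks. Take a union bound over subwindows. ∎

**Completing the proof.** Let $\Psi\,FL/\varepsilon^2$ be the largest hard number of rounds. Put $K_0=2^{13}$ and $D_*=\min\{D^2,D\sqrt\tau\}$. We apply Lemma C.2 in four ways.

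*(a) One round.* Use the groups of Lemma C.3 with $K=K_0$, so that $k/256\ge4$. Within one round, a past lies at a single node. Hence $s=1$ is safe and $\Psi\gtrsim1$. This also covers every case below in which the prescribed $s$ is less than one.

*(b) Distance.* For the same groups, $\rho+1\gtrsim D$ by Lemma B.1(1). By Lemma C.4, in $s$ rounds information travels a distance
$$\lesssim\lceil s/s_0\rceil\sqrt{\min\{s,s_0\}}\lesssim\sqrt s+s/\sqrt\tau.$$
If $\rho\ge1$, this is at most $\rho$ for some $s\approx D_*$, so a past meets at most one group. If $\rho=0$, then $D_*\lesssim1$. In both cases $\Psi\gtrsim D_*$.

*(c) Coverage.* Let $K_0\le K\le cK_*$ and $n=Kr_K^2$. A past involving $R'$ walks meets $\lesssim R'(1+s/r_K^2)$ groups. So there is $\Lambda\lesssim1$ such that the window is safe w.h.p. whenever $K\ge\Lambda R'$ and $s\le n/(\Lambda R')$. Take first $R'=R$, and then $R'=C\ell$ with $s\le s_0$. This gives
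$$\Psi\gtrsim\frac n{R\sqrt K}\quad\text{if }K\ge\Lambda R,\qquad \Psi\gtrsim\frac{\min\{n,\tau\}}{\sqrt K}\quad\text{if }K\ge C\Lambda\ell .$$

*(d) Noise.* Let $n=\sigma^2/\varepsilon^2$ and $k=\lfloor cn\rfloor$. Within a window, a past involving $R'$ walks contains at most $2R's$ queries. The same two choices of $R'$ give $\Psi\gtrsim n/R$ and $\Psi\gtrsim\min\{n,\tau\}$.

Distinguishing $\tau\le D^2$ from $\tau>D^2$ shows that, for every $n$,
$$\min\{n,\beta\}\le2\min\{n,\tau\}+D_*,\qquad \gamma(n)\le\min\{n,\beta\}+n/R. \tag{7}$$
By (b), (d) and (7), $\gamma(\sigma^2/\varepsilon^2)\lesssim\Psi$.

Now let $n=Kr_K^2$ with $1\le K\le K_*$. By Lemma B.1(1), we lose only a constant factor by assuming $K_0\le K\le cK_*$. If $K<C\Lambda\ell$, then $\min\{n,\tau\}\lesssim\min\{D^2,\tau\}\le D_*$. So (b), (c) and (7) give $\min\{n,\beta\}/\sqrt K\lesssim\Psi$ for every such $K$.

If $K<\Lambda R$, then $n/R\lesssim\min\{n,\beta\}$. This follows from (3) when $K\le R$, and from $r_K^2\le\tau$ otherwise. If $K\ge\Lambda R$, then (c) bounds $n/(R\sqrt K)$ directly. Hence $\gamma(n)/\sqrt K\lesssim\Psi$ in all cases, and $\Phi_R\lesssim\Psi$. ∎

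## D Proofs of the Corollaries and Theorem 5.1

**Corollary 4.3.** Since $\gamma_1(n)=n$ and $\gamma_R(n)\ge n/R$, we always have $R\Phi_R\ge\Phi_1$. For $K_*=V$, let $\Gamma=\sup_{1\le K\le V}\sqrt K\,r_K^2$, so that $D^2\le\Gamma\le\Phi_1$. If $q=2$, then $\tau\le\Gamma/\sqrt R$, and therefore $\beta\le2\Gamma/R^{1/4}$. It follows that
$$\Phi_R\le2\beta+\Phi_1/R\le5\Phi_1/R^{1/4}.$$
The extreme cases are in Table 1. ∎

**Corollary 4.4.** We have $\tau_V=1$ and $\beta_V=1+D$. Together with (3), this gives $\Phi_V\approx D+\sigma^2/(V\varepsilon^2)$.

Apply Lemma C.2 to gossip, with $R=V$. Within a window of $s$ rounds, a past lies within distance $s-1$ of its query. So $s=\rho+1\gtrsim D$ is safe for the groups with $K=K_0$. For the noise instance, every $s<k/(512V)$ is safe. This proves part 1. Part 2 follows from part 1, Theorems 4.1 and 4.2, and $R\Phi_R\ge\Phi_1$. ∎

**Theorem 5.1.** Within a window, every query in a past is made either by the same walk or by a walk that visits Node 0 during the window. By Lemma C.4(1), this part of the past lies w.h.p. in two balls of radius $\sqrt{C\ell s}$. Take the groups with $K=K_0$. For some $s\approx D^2$, the past meets at most two groups, and $2<k/256$. If $\rho$ is too small for this choice, then $D\lesssim1$ and $s=1$ suffices. Lemma C.2 completes the proof. ∎

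## E Derivation of $\Phi_R$

We take $\sigma=0$.

### E.1 Tori

In fixed dimension $d\le4$, we have $r_K\approx(V/K)^{1/d}$ and $D\approx V^{1/d}$. The supremum defining $\tau$ is attained, up to constants, at an endpoint. Hence
$$\tau\approx(V/R)^{\max\{2/d,\,1/q\}}.$$
Also $\sqrt K\,r_K^2\lesssim D^2$ for all $K\le V$, so $\Phi_R\lesssim\min\{D^2,\beta+D^2/R\}$. The term $K=1$ in (2) gives the reverse inequality. Using (3), we conclude that $\Phi_R\approx\min\{D^2,D\sqrt\tau\}$. Substituting $\tau$ gives the first four rows of Table 1.

### E.2 Complete graphs and expanders

Here $1\le r_K\le D\lesssim1$, so $\beta\approx\tau\approx(V/R)^{1/q}$. Therefore
$$\Phi_R\approx\sup_{1\le K\le K_*}\frac{\min\{K,\tau\}+K/R}{\sqrt K}\approx\sqrt{\min\{K_*,\tau\}}+\frac{\sqrt{K_*}}R .$$
Setting $K_*=V$ gives the last row of Table 1.
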